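# Balancing Computing Energy With Indivisible Edge Tasks: Tight Bounds Exponential in the Network Diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge nodes that execute each other's inference tasks need balanced energy costs. Li, Prasad, and Iosifidis study this requirement when costs are revealed after each decision, and give $O(T^{5/8})$ regret and $O(T^{3/4})$ violation for fractional assignments. We ask how far such guarantees can go when tasks are indivisible and all must be executed. We count computing energy only, and let energy rates and workloads vary by relative amounts $a\le 1/2$ and $b<1$. The answer is governed by $\Lambda=\big(\frac{1+ab}{1-ab}\big)^{D/4}$, where $D$ is the network diameter. Our bounds hold in expectation and up to factors polynomial in the number of nodes. On every connected network, the optimal worst-case imbalance caused by rounding assignments whose entries are at least inverse-polynomial is $\min\{\sqrt T,\Lambda\}$. If the horizon is known and one such assignment is balanced in every slot, regret $\Lambda\sqrt T$ and final violation $\Lambda$ are attainable. On rings of $8n$ nodes with $a<b$ and zero tolerance, this pair and $(\sqrt T,\sqrt T)$ are the only Pareto-optimal guarantees, up to a further factor $\log T$. Announcing either the workloads or the rates before each slot removes the exponential factor.**

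***Index Terms*—Cooperative inference, energy fairness, lower bounds, online learning, online rounding.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $I$, $D$ | Number of nodes and network diameter. |
| $\mathcal I_k$ | Node $k$ together with its neighbors. |
| $\beta$ | Tasks per node and slot. |
| $e_{it}$, $p_{it}$ | Energy per cycle and total generated workload. |
| $a$, $b$ | Relative ranges of $e_{it}$ and $p_{it}$. |
| $\rho$, $\Lambda$ | $(1+ab)/(1-ab)$ and $\rho^{D/4}$. |
| $\mathcal R_T$, $\mathcal V_T$, $\mathcal W_T$ | Regret, violation, and rounding error. |

## I. Introduction

Small devices can improve their inferences by sending tasks to neighbors with spare processors or better models. Such cooperation is sustainable only if no device spends much more energy than its neighbors. The controller must enforce this without knowing how heavy the next tasks will be, or how much energy each cycle will cost.

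### A. Background and Motivation

Li, Prasad, and Iosifidis [1] formulate this problem as constrained online convex optimization (COCO), with one energy-balance constraint per link. They give $O(T^{5/8})$ regret and $O(T^{3/4})$ violation, and a parameter that trades one bound against the other. Their assignments are fractional. They propose rounding or sampling them, and leave the discrete problem open.

Independent sampling adds an imbalance of order $\sqrt T$. This is negligible beside $T^{3/4}$, but general COCO bounds have since reached the $\sqrt T$ scale [3], [4]. Further progress with indivisible tasks therefore requires the controller to correct its own rounding errors.

This looks easy, since a node that has overspent can hand work to a neighbor, which can do the same. We show that the correction can lose a constant fraction of its effect every two hops, whatever the policy, and we find the exact fraction.

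### B. Methodology and Contributions

Suppose that one node's energy rate is high when a certain task is heavy, while another node's rate is low at those times. Moving the task from the first node to the second removes $1+ab$ units of expected energy and adds only $1-ab$. Chaining such pairs produces a weighted energy difference whose mean no assignment can shift by more than about $1/\Lambda$ per slot. Over $m$ slots, noise of order $\sqrt m$ then exceeds the correction $m/\Lambda$ until $m\approx\Lambda^2$. A matching inequality shows that no pattern of correlations attenuates corrections faster.

Our contributions follow. They concern computing energy with $a\le1/2$, $b<1$ and no task rejection, and we omit factors polynomial in $I$.

1. On every connected network, the optimal error in rounding assignments with entries at least $1/(2\beta I)$ is $\min\{\sqrt T,\Lambda\}$ (Theorems 1 and 4).
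2. If such an assignment is balanced in every slot and $T$ is known, one policy has regret $\Lambda\sqrt T$ and violation $\Lambda$, for divisible or indivisible tasks (Theorem 3). On a fixed network, these bounds are $O(\sqrt T)$ and $O(1)$.
3. For indivisible tasks on rings of $8n$ nodes with $a<b$ and zero tolerance, both bounds are tight. Pushing the violation substantially below $\sqrt T$ already costs the full factor $\Lambda$ in regret (Theorem 2 and Corollary 1).
4. The factor $\Lambda$ disappears if either the workloads or the rates are announced before each slot (Proposition 1).

*Article Organization:* Section II reviews earlier work, and Sections III and IV define the problem. Section V states the lower bounds and Section VI the matching policies. Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Constrained Online Learning

The algorithm in [1] builds on [2]. Sinha and Vaze [3] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for adversarial constraints, and [4] extends these rates to stochastic constraints. Smaller violation is known in two dimensions [5], and for fixed constraints under Slater's condition [6]. These works use continuous actions. Our upper bound exploits the structure of energy balancing and allows time-varying equality constraints. Our lower bounds identify what this costs in a large network.

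### B. Online Rounding and Load Balancing

Online vector balancing achieves at most logarithmic error against an oblivious adversary [7], [8], but it sees each vector before choosing a sign. For unit tasks arriving on random edges of a ring, the load gap can be kept polylogarithmic in the ring size [9]. Here the effect of a decision is seen only afterward, and the error can be exponential in the ring size.

### C. Transport With Fluctuating Parameters

Time-varying weights can make averaging algorithms exponentially slow [10] and give random walks a drift [11]. In stochastic pumps, a directed current requires two families of parameters to vary together [12]. These are the closest precedents for our mechanism. They analyze prescribed dynamics, whereas we treat all controllers and determine the exponent.

A linear quantity that is a martingale under every policy was used for queueing networks in [13]. Our upper bounds use Blackwell's minimax steering idea [14], Hajek's drift method [15], online gradient descent [16], and the Steiner point [17].

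## III. System Model

### A. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the orthogonal projection onto vectors with zero sum. From here on, $O$, $\Omega$, and $\Theta$ hide constants that depend only on $a,b,\beta$. We write $f\lesssim g$ if $f\le O(I^{C})g$ for an absolute constant $C$.

### B. Network and Node Model

The network $(\mathcal I,\mathcal E)$ is connected and has symmetric links, $I\ge2$ nodes, and diameter $D$. In each of $T\ge2$ slots, node $k$ generates $\beta$ equal tasks of total workload $p_{kt}$, and node $i$ spends $e_{it}$ per cycle. After normalization,
$$e_{it}\in[1-a,1+a],\qquad p_{kt}\in[1-b,1+b],\qquad 0<a\le\tfrac12,\quad 0<b<1. \tag{1}$$

### C. Task Assignment and Energy

Let $x_{ki}$ be the share of the tasks of $k$ executed at $i\in\mathcal I_k$. As in [1, Eq. (1)], every task is executed, so the assignments form the set
$$\mathcal X=\Big\{\boldsymbol x\ge0:\ \sum_{i\in\mathcal I_k}x_{ki}=1\ \text{ for all }k\Big\}.$$
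The energy vector $\boldsymbol v_t(\boldsymbol x)$ is the linear map
$$v_{it}(\boldsymbol x)=e_{it}\sum_{k\in\mathcal I_i}p_{kt}x_{ki}. \tag{2}$$
This is [1, Eq. (5)] without transmission energy, to which we return in Proposition 1. Note that $\|\boldsymbol v_t(\boldsymbol x)\|_1\le3\|\boldsymbol x\|_1$ and $\rho\le3$.

An assignment is *discrete* if its entries are multiples of $1/\beta$. To *sample from* $\boldsymbol x$, each node $k$ independently sends all its tasks to $i$ with probability $x_{ki}$. The outcome is discrete and has mean $\boldsymbol x$.

## IV. Problem Statement and Benchmark

An instance fixes the parameters (1) and concave $1$-Lipschitz utilities $f_t$ in advance. In slot $t$, a possibly randomized policy applies $\boldsymbol X_t\in\mathcal X$ and then observes that slot's parameters and utility. A policy is discrete if every $\boldsymbol X_t$ is.

For tolerances $\varepsilon_{ij}\ge0$, define
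$$\mathcal K=\{\boldsymbol y:\ y_i-y_j\le\varepsilon_{ij}\ \ \forall(i,j)\in\mathcal E\},\qquad \mathcal X_T=\{\boldsymbol x\in\mathcal X:\ \boldsymbol v_t(\boldsymbol x)\in\mathcal K\ \ \forall t\le T\}.$$
With $\boldsymbol Z=\sum_t\boldsymbol v_t(\boldsymbol X_t)$, the metrics of [1] are
$$\mathcal R_T=\max_{\boldsymbol x\in\mathcal X_T}\sum_{t=1}^T\big(f_t(\boldsymbol x)-f_t(\boldsymbol x_t)\big),\qquad \mathcal V_T=\Big(\sum_{(i,j)\in\mathcal E}[Z_i-Z_j-T\varepsilon_{ij}]_+^2\Big)^{1/2}.$$
Here $\boldsymbol x_t$ is the mean of $\boldsymbol X_t$ given the past, following the probabilistic interpretation in [1]. Our lower bounds use linear utilities, for which $f_t(\boldsymbol X_t)$ gives the same expected regret.

An instance is *$\gamma$-interior* if $\mathcal X_T$ contains an assignment with all entries at least $\gamma>0$. Unlike Slater's condition, this permits $\boldsymbol\varepsilon=\boldsymbol0$.

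We also study rounding by itself. A fixed sequence of targets $\boldsymbol x^\circ_t\in\mathcal X$ is revealed, each at the start of its slot. The *rounding error* is
$$\mathcal W_T=\max_{(i,j)\in\mathcal E}\Big|\sum_{t=1}^T\big(v_{it}(\boldsymbol X_t-\boldsymbol x_t^\circ)-v_{jt}(\boldsymbol X_t-\boldsymbol x_t^\circ)\big)\Big|.$$

## V. Lower Bounds

Both results use i.i.d. slots, and hold even if the policy knows their distribution and the horizon.

**Theorem 1:** On every network there are a slot distribution and a constant target $\boldsymbol x^\circ$, with entries at least $1/(2\beta I)$, such that every discrete policy has
$$\mathbb E\,\mathcal W_T\gtrsim\min\{\sqrt T,\Lambda\}.$$

A policy might avoid this error by abandoning the target. The next theorem excludes that possibility on rings.

**Theorem 2:** Consider the ring with $I=8n$ nodes, $n\ge2$. Let $a<b$, $\boldsymbol\varepsilon=\boldsymbol0$, and $\gamma_0=(1-a/b)^2/4$.

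(i) There are a slot distribution and a fixed linear utility such that every realization is $\gamma_0$-interior, and every discrete policy satisfies
$$\sqrt I\;\mathbb E\,\mathcal V_T=\Omega\big(\min\{\sqrt T,\Lambda\}\big),\qquad \sqrt I\;\mathbb E\,\mathcal V_T+\frac{\mathbb E\,\mathcal R_T}{\Lambda}=\Omega(\sqrt T). \tag{3}$$

(ii) There is a second distribution under which an assignment with entries at least $\gamma_0$ is balanced in expectation, and (3) holds for every policy, including fractional ones. Here regret is measured against the assignments with $\mathbb E\,\boldsymbol v_t(\boldsymbol x)\in\mathcal K$.

In part (i), one known fractional assignment has zero regret and zero violation, so the entire loss is due to indivisibility. Part (ii) shows that ordinary parameter noise can play the same role.

## VI. Matching Policies

### A. Learning Algorithm

The following inequality limits the attenuation along any chain of nodes.

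**Lemma 1:** Let $e_0,\dots,e_\ell$ and $p_1,\dots,p_\ell$ be arbitrarily dependent random variables in the ranges (1). Then
$$\prod_{s=1}^{\ell}\frac{\mathbb E[e_sp_s]}{\mathbb E[e_{s-1}p_s]}\le3\rho^{\ell}.$$

A *move* adds $1$ to some $x_{kj}$ and subtracts $1$ from some $x_{kj'}$. Let $\mathcal U$ be the convex hull of all moves, and set
$$r=\frac{(1-a)(1-b)}{6ID\Lambda}.$$

**Lemma 2:** For every $\boldsymbol\theta\in\mathbb R^I$ with zero sum, there is $\boldsymbol u(\boldsymbol\theta)\in\mathcal U$ such that $\boldsymbol\theta^\top\boldsymbol v_t(\boldsymbol u(\boldsymbol\theta))\le-r\|\boldsymbol\theta\|$ for all parameters satisfying (1).

Our policy learns for as long as its imbalance can still be repaired in the remaining time. Let $\mathcal C_t=\{\boldsymbol x\in\mathcal X_t:\boldsymbol x\ge\gamma\}$, with $\mathcal X_0=\mathcal X$, and let $\lambda=4\sqrt{2I}/(\gamma r)$.

**Algorithm 1 (Learn and Repair).** Start with $\boldsymbol Y_0=\boldsymbol 0$. In slot $t$:

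1. If $\|\boldsymbol Y_s\|<\gamma r(T-s)/4$ for all $s<t$, *learn*. Take $\boldsymbol x_t$ from projected online gradient descent on $\mathcal X$ with losses $-f_s(\boldsymbol x)+\lambda\operatorname{dist}(\boldsymbol v_s(\boldsymbol x),\mathcal K)$.
2. Otherwise, *repair*. Take $\boldsymbol x_t=\boldsymbol z_t+\gamma\boldsymbol u(\boldsymbol Y_{t-1})$, where $\boldsymbol z_t$ is the Steiner point of $\mathcal C_{t-1}$.
3. Sample $\boldsymbol X_t$ from $\boldsymbol x_t$. For divisible tasks, one may use $\boldsymbol X_t=\boldsymbol x_t$.
4. Let $\boldsymbol k_t$ be the projection of $\boldsymbol v_t(\boldsymbol x_t)$ onto $\mathcal K$ when learning, and $\boldsymbol v_t(\boldsymbol z_t)$ when repairing. Set $\boldsymbol Y_t=\boldsymbol Y_{t-1}+\Pi(\boldsymbol v_t(\boldsymbol X_t)-\boldsymbol k_t)$.

### B. Performance Analysis and Implementation Aspects

**Theorem 3:** Given $T$ and $\gamma$, on every network, for all tolerances and every $\gamma$-interior instance, Algorithm 1 has
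$$\mathbb E\,\mathcal R_T\lesssim\Lambda\sqrt T/\gamma,\qquad \mathbb E\,\mathcal V_T\lesssim\Lambda/\gamma.$$

**Theorem 4:** On every network, for targets with entries at least $\gamma$, there is a discrete policy with $\mathbb E\boldsymbol X_t=\boldsymbol x^\circ_t$ and $\mathbb E\,\mathcal W_t\lesssim\Lambda/\gamma$ for all $t$. It does not need the horizon.

Independent sampling gives $\mathbb E\,\mathcal W_T\lesssim\sqrt T$, so Theorem 1 is tight on every network. For rings we obtain the whole regret–violation frontier.

**Corollary 1:** In the setting of Theorem 2, suppose a discrete policy guarantees $\mathbb E\,\mathcal R_T\le R$ and $\mathbb E\,\mathcal V_T\le V$ on all $\gamma_0$-interior instances. Then
$$\big(R\gtrsim\sqrt T\ \text{ and }\ V\gtrsim\sqrt T\big)\qquad\text{or}\qquad\big(R\gtrsim\Lambda\sqrt T\ \text{ and }\ V\gtrsim\Lambda\big).$$
Both pairs are attainable up to polynomial factors in $I$, the first with an extra $\log T$ in the violation.

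The exponential factor requires both uncertainties, and it survives a small transmission cost.

**Proposition 1:**

(i) If all workloads, or all energy rates, are announced before each slot, Theorems 3 and 4 hold with $\Lambda$ replaced by $1$.

(ii) Suppose that (2) has the additional term $e^x\sum_{j\ne i}x_{ij}$, with $e^x$ constant. If $e^x\le(1-a)(1-b)$, Theorems 3 and 4 still hold. If $\sqrt{e^x}<\min\{a,b\}$, Theorems 1 and 2(ii) hold with $a,b$ replaced by $a-\sqrt{e^x},\,b-\sqrt{e^x}$.

The policies serve to establish tightness, and we do not claim that they are computationally efficient. Theorem 3 bounds the final violation, which is the metric of [1], and makes no claim about intermediate slots.

The per-task ranges in the experiments of [1] give $a=0.2$ and $b\approx0.67$. Then $\rho\approx1.31$, and $\Lambda$ doubles about every ten hops. The obstruction therefore concerns long multihop deployments, and is negligible for the small networks simulated there.

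## VII. Conclusion

Correlated workloads and energy rates can weaken every energy correction by a factor $(1+ab)/(1-ab)$ per two hops, and in our model no faster. This determines the optimal rounding error on every network, and the regret–violation frontier on the rings of Theorem 2. The frontier for other topologies or for $a\ge b$ remains open. We also do not know whether fractional policies must pay $\Lambda$ against the per-slot benchmark $\mathcal X_T$.

## Appendix

### A. Noise Against Weak Control

**Lemma 3:** Let the slots be i.i.d., and let $\zeta_t(\boldsymbol x)$ be a fixed function of $\boldsymbol x$ and the parameters of slot $t$. Suppose that every available action satisfies
$$|\zeta_t(\boldsymbol x)|\le C,\qquad \operatorname{Var}\zeta_t(\boldsymbol x)\ge\sigma^2,\qquad |\mathbb E\zeta_t(\boldsymbol x)|\le\mu(\boldsymbol x)\le\bar\mu.$$
With $A=\sigma^3/(32C^2)$, every policy has
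$$\mathbb E\Big|\sum_{t=1}^T\zeta_t(\boldsymbol X_t)\Big|\ge\max\Big\{A\sqrt T-\sum_{t=1}^T\mathbb E\mu(\boldsymbol X_t),\ \ \frac A2\min\Big\{\sqrt T,\frac A{3\bar\mu}\Big\}\Big\}.$$

*Proof:* Condition on the policy's random seed and the first $T-m$ slots. The sum consists of a constant $z$, the martingale part $M$ of the last $m$ terms, and their conditional means.

We have $\mathbb EM^2\ge m\sigma^2$. Integrating Azuma's inequality gives $\mathbb EM^4\le256C^4m^2$. By Hölder's inequality,
$$\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge2A\sqrt m.$$
Hence $\mathbb E|z+M|\ge\max\{|z|,\mathbb E|M|-|z|\}\ge A\sqrt m$. The expectation in the lemma is therefore at least $A\sqrt m-\sum_{t>T-m}\mathbb E\mu(\boldsymbol X_t)$.

Taking $m=T$ gives the first bound. If $A\ge2\bar\mu$, taking $m=\min\{T,\lfloor(A/2\bar\mu)^2\rfloor\}$ gives the second. Otherwise, take $m=1$ and absorb the single conditional mean into $z$. This gives the lower bound $A$, which exceeds the second bound. ∎

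### B. Proof of Theorem 1

Choose nodes $o,o'$ at distance $D$, and let $h(i)$ be the distance from $i$ to $\{o,o'\}$. Put $l(i)=\lfloor h(i)/2\rfloor$ and $m(k)=\max\{1,\lceil h(k)/2\rceil\}$. In each slot, draw independent uniform signs $\xi,\xi'$ and set
$$p_k=1+(-1)^{m(k)}b\xi,\qquad e_i=1+(-1)^{l(i)}a\xi\ \ (i\ne o),\qquad e_o=1+a\xi'.$$
Define weights $\pi_i=\rho^{-l(i)}$ for $i\ne o$, and $\pi_o=1-ab$. If $i\in\mathcal I_k$, then $l(i)\in\{m(k)-1,m(k)\}$, and $i=o$ forces $m(k)=1$. In each case,
$$\pi_i\,\mathbb E[e_ip_k]=(1+ab)\rho^{-m(k)}. \tag{4}$$
Thus the weighted expected cost of a task does not depend on where it runs.

Let $S$ be the set of nodes at least as close to $o$ as to $o'$. Set $\theta_i=\pi_i/\pi(S)$ on $S$ and $\theta_i=-\pi_i/\pi(S^c)$ elsewhere. Then $|\theta_i|\le\min\{1,2\pi_i\}$ and $\theta_o\ge1/(2I)$.

For the target, put $x^\circ_{ko}=1/(2\beta|\mathcal I_o|)$ for $k\in\mathcal I_o$, and spread the rest of every row evenly over $\mathcal I_k\setminus\{o\}$. We apply Lemma 3 to
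$$\zeta(\boldsymbol x)=\boldsymbol\theta^\top\boldsymbol v(\boldsymbol x-\boldsymbol x^\circ)=\sum_k\sum_{i\in\mathcal I_k}\theta_ie_ip_k(x_{ki}-x^\circ_{ki}),\qquad|\zeta|\le6I.$$

*Mean.* If $\mathcal I_k$ lies within $S$ or within $S^c$, row $k$ has mean zero by (4). Otherwise, $\mathcal I_k$ contains some $j\in S$ and $j'\notin S$, and $D\le h(j)+2+h(j')$. Every $i\in\mathcal I_k$ then has $h(i)\ge D/2-3$, so $l(i)\ge D/4-2$ and $\pi_i\le9/\Lambda$. Hence we may take $\bar\mu=O(I/\Lambda)$.

*Variance.* Given $\xi$, the coefficient of $\xi'$ in $\zeta(\boldsymbol x)$ is
$$\theta_oa(1-b\xi)\Big(\sum_{k\in\mathcal I_o}x_{ko}-\frac1{2\beta}\Big).$$
For discrete $\boldsymbol x$, its magnitude is at least $\sigma=a(1-b)/(4\beta I)$.

Finally, $\sum_t\zeta_t(\boldsymbol X_t)$ is a difference of two weighted averages of the nodes' accumulated errors. Its magnitude is thus at most $D\mathcal W_T$, and Lemma 3 completes the proof. ∎

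### C. Proof of Theorem 2

*1) Construction.* Label the nodes by $\mathbb Z_{8n}$, and note that $\Lambda=\rho^n$. For $k\in\mathbb Z_{4n}$, the nodes of $\mathcal A_k=\{2k,2k+1\}$ have a common workload $\hat p_k$. The nodes of $\mathcal B_k=\{2k-1,2k\}$ have a common rate $\hat e_k$. Tasks from $\mathcal A_k$ can run only in $\mathcal B_k\cup\mathcal B_{k+1}$.

Let $q=1-b/(4\beta)$, and let $d_k$ be the distance from $k$ to the nearest multiple of $n$. Define
$$s_k=\pm\frac ab(1-q^{d_k}),\qquad y_k=\frac{1+s_k}2,$$
with the plus sign exactly when $(k\bmod 2n)\le n$. The assignment $\boldsymbol x^\circ$ is as follows.

| From \ To | $2k-1$ | $2k$ | $2k+1$ | $2k+2$ |
|---|---|---|---|---|
| $2k$ | $1-y_k$ | $y_k(1-y_k)$ | $y_k^2$ | – |
| $2k+1$ | – | $(1-y_k)^2$ | $y_k(1-y_k)$ | $y_k$ |

Its entries are at least $\gamma_0$.

In each slot, draw a uniform sign $\xi$ and uniform $U,U'\in[0,1]$, all independent. Set $\hat p_k=1+(-1)^kb\xi$, except that $b$ is replaced by $b-aU$ for $k=n$ and by $b-aU'$ for $k=3n$. Under $\boldsymbol x^\circ$, each node of $\mathcal B_k$ receives the workload
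$$L_k=y_{k-1}\hat p_{k-1}+(1-y_k)\hat p_k.$$
We set $\hat e_k=(1-a^2)/L_k$. Then $\boldsymbol v(\boldsymbol x^\circ)=(1-a^2)\boldsymbol 1$ in every slot. The distribution is invariant under $k\mapsto k+2n$.

*2) Admissibility.* When $U=U'=0$,
$$L_k=1+\frac{s_{k-1}-s_k}2-(-1)^kb\xi\,\frac{s_{k-1}+s_k}2. \tag{5}$$
Consecutive $s_k$ never have opposite signs. Let $d=\min\{d_{k-1},d_k\}$. If $d_{k-1}=d_k$, then $|L_k-1|\le a(1-q^d)$. Otherwise,
$$|L_k-1|\le a-\frac{aq^d}2\Big(1+q-\frac{1-q}b\Big)\le a\Big(1-\frac{q^d}2\Big).$$
The variables $U,U'$ change $L_k$ by at most $a/2$, and only where $d=0$. Hence $L_k$, and therefore $\hat e_k$, lies in $[1-a,1+a]$.

*3) Weights.* Define $w_0,\dots,w_{2n}$ and $\pi_1,\dots,\pi_{2n}$ by $w_n=1$ and
$$\pi_k\,\mathbb E[\hat e_k\hat p_{k-1}]=w_{k-1},\qquad\pi_k\,\mathbb E[\hat e_k\hat p_k]=w_k. \tag{6}$$
For $k\notin\{n,n+1\}$, (5) shows that $\hat e_k$ is a constant multiple of $1+(-1)^k\alpha_k\xi$, where
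$$\alpha_k=\frac{b(s_{k-1}+s_k)}{2+s_{k-1}-s_k}=\pm a+O(q^{d_k}),\qquad|\alpha_k|\le a.$$
The sign is positive for $k<n$ and negative for $k>n+1$. Consequently,
$$\log\frac{w_k}{w_{k-1}}=\log\frac{1+b\alpha_k}{1-b\alpha_k}=\pm\log\rho+O(q^{d_k}).$$
The two remaining ratios are $\Theta(1)$, and $\sum_kq^{d_k}=O(1)$. Thus $w_k$ and $\pi_k$ are $\Theta(\rho^{-|k-n|})$.

Let $\boldsymbol\theta$ equal $\pi_k$ on $\mathcal B_k$ and $-\pi_k$ on $\mathcal B_{k+2n}$, for $1\le k\le2n$. It has zero sum and $\|\boldsymbol\theta\|_1=O(1)$. Put $\zeta(\boldsymbol x)=\boldsymbol\theta^\top\boldsymbol v(\boldsymbol x)$. Every node spends at most $9$ per slot, so $|\zeta|=O(1)$. Cauchy–Schwarz along the ring gives
$$\Big|\sum_t\zeta_t(\boldsymbol X_t)\Big|\le\|\boldsymbol\theta\|_1\big(\max_iZ_i-\min_iZ_i\big)\le O(\sqrt I)\,\mathcal V_T. \tag{7}$$

*4) Mean.* We have $\mathbb E\zeta(\boldsymbol x^\circ)=0$. By (6), reassigning tasks changes $\mathbb E\zeta$ only if they originate in $\mathcal A_0$ or $\mathcal A_{2n}$. The share that $\mathcal A_0$ sends to $\mathcal B_1$ is $1+x_{01}-x_{10}$, which equals $1$ under $\boldsymbol x^\circ$. The pair $\mathcal A_{2n}$ is analogous. Therefore
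$$|\mathbb E\zeta(\boldsymbol x)|\le(w_0+w_{2n})\chi(\boldsymbol x)=O\big(\chi(\boldsymbol x)/\Lambda\big),$$
where $\chi(\boldsymbol x)=x_{01}+x_{10}+x_{4n,4n+1}+x_{4n+1,4n}\le4$.

*5) Variance.* Condition on $\xi$ and $U'$. Only the energies in $\mathcal B_n\cup\mathcal B_{n+1}$ depend on $U$. Write $y=y_{n-1}=1-y_{n+1}$, so that $4y=2+a/(2\beta)$. Since $\hat p_{n-1}=\hat p_{n+1}$, we have $L_n=L_{n+1}=y\hat p_{n-1}+\hat p_n/2$, and hence $\pi_n=\pi_{n+1}$.

Let $N$ be the total share that $\mathcal A_{n-1}\cup\mathcal A_{n+1}$ assigns to these four nodes. Their contribution to $\zeta(\boldsymbol x)$ is
$$\pi_n\hat e_n(2\hat p_n+N\hat p_{n-1})=\pi_n(1-a^2)\Big(4+(N-4y)\frac{\hat p_{n-1}}{L_n}\Big). \tag{8}$$
For discrete $\boldsymbol x$, $N$ is a multiple of $1/\beta$, so $|N-4y|\ge a/(2\beta)$. Also, $L_n$ is uniform on an interval of length $a/2$ in $[1-a,1+a]$. Hence $\operatorname{Var}\zeta(\boldsymbol x)=\Omega(1)$.

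*6) Utility.* Let $f_t=-\chi/2$, which is the transmission delay of [1] when two links are slow and other delays are negligible. Modify $\boldsymbol x^\circ$ by executing locally the four shares counted in $\chi$, each equal to $1/4$. The resulting assignment $\boldsymbol x^\diamond$ has the same energies as $\boldsymbol x^\circ$, and $\chi(\boldsymbol x^\diamond)=0$. Thus $\mathbb E\,\mathcal R_T=\frac12\sum_t\mathbb E\chi(\boldsymbol X_t)$. The two bounds of Lemma 3, together with (7), now give (3).

*7) Part (ii).* Keep the workloads, but compute the rates $\hat e_k$ as if $U=U'=1/2$. Then $\boldsymbol x^\circ$ and $\boldsymbol x^\diamond$ are balanced in expectation, and steps 2–4 and 6 are unchanged. The left side of (8) now depends on $U$ only through $2\pi_n\hat e_n\hat p_n$. Its conditional variance is $\Omega(1)$ for every $\boldsymbol x\in\mathcal X$, so Lemma 3 applies to all policies. ∎

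### D. Proof of Lemma 1

Put $\kappa=ab\le1/2$ and
$$P=\frac{a(1-b^2)}{1-\kappa^2}\le a,\qquad Q=\frac{b(1-a^2)}{1-\kappa^2}.$$
Consider one factor $\mathbb E[e'p]/\mathbb E[ep]$. Write $\mathbb Ee=1+au$, $\mathbb Ee'=1+au'$, and $\mathbb Ep=1+bw$, with $u,u',w\in[-1,1]$. Numbers $y,z\in[-1,1]$ satisfy $|y+z|-1\le yz\le1-|y-z|$. By Jensen's inequality,
$$\mathbb E[e'p]\le F:=1+au'+bw+\kappa(1-|u'-w|),$$
$$\mathbb E[ep]\ge G:=1+au+bw-\kappa(1-|u+w|).$$
Using $|u+w|\ge-u-w$ gives $G\ge(1-a)(1-b)>0$. We claim that
$$\frac FG\le\rho\,\frac{1+Pu'}{1+Pu}. \tag{9}$$
The product then telescopes to at most $\rho^\ell(1+P)/(1-P)\le3\rho^\ell$.

As a function of $w$, the ratio $F/G$ is linear-fractional, hence monotone, between consecutive points of $\{-1,1,u',-u\}$. It suffices to check these points.

*Case $w=\pm1$.* Here $F/G=(1+au')/(1+au)$. Since $P\le a$, the worst case of (9) is $u'=1$, $u=-1$. It is equivalent to $P\ge a(1-b)/(1-a^2b)$, which reduces to $b(1-a^2)\ge0$.

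*Case $w\in\{u',-u\}$.* Let $\nu_1=(b-a)/(1-\kappa)$ and $\nu_2=(a+b)/(1+\kappa)$. Direct expansion gives
$$F=(1+\kappa)(1+Pu'+Qw)-\kappa\big(|u'-w|-\nu_1(u'-w)\big),$$
$$G=(1-\kappa)(1+Pu+Qw)+\kappa\big(|u+w|+\nu_2(u+w)\big),$$
$$PQ=\frac{\kappa(1-\nu_1^2)}{(1+\kappa)^2}=\frac{\kappa(1-\nu_2^2)}{(1-\kappa)^2}.$$
The last line implies that $|\nu_1|,\nu_2<1$. It also implies that both $\kappa(1-|\nu_1|)/(1+\kappa)$ and $\kappa(1-\nu_2)/(1-\kappa)$ are at least $PQ/4$. Therefore
$$\frac F{1+\kappa}\le1+Pu'+Qw-\frac{PQ}4|u'-w|,\qquad\frac G{1-\kappa}\ge1+Pu+Qw+\frac{PQ}4|u+w|.$$
After cross-multiplication, (9) follows from
$$4w(u-u')\le(1+Pu)|u'-w|+(1+Pu')|u+w|.$$
For either value of $w$, this has the form $4y(z-y)\le(1+Py)|y+z|$ with $y,z\in[-1,1]$. The left side is nonpositive unless $y$ and $z$ have the same sign. In that case, since $P\le1/2$,
$$4y(z-y)\le z^2\le|z|\le(1-|y|/2)(|y|+|z|)\le(1+Py)|y+z|.\qquad∎$$

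### E. Proof of Lemma 2

Assume $\boldsymbol\theta\ne\boldsymbol0$. The payoff $\boldsymbol\theta^\top\boldsymbol v(\boldsymbol u)$ is linear in $\boldsymbol u$ and affine in each parameter, so its maximum over the box (1) is attained at a corner. By the minimax theorem, it suffices to show that every distribution on the corners satisfies
$$\omega:=\max_k\max_{j,j'\in\mathcal I_k}\big|\theta_j\mathbb E[e_jp_k]-\theta_{j'}\mathbb E[e_{j'}p_k]\big|\ge r\|\boldsymbol\theta\|.$$

Both $\max_i\theta_i$ and $-\min_i\theta_i$ are at least $\|\boldsymbol\theta\|/(2I)$. Some node $z$ is within distance $\lceil D/2\rceil$ of both a maximizer and a minimizer. Since $\omega$ is unchanged by negating $\boldsymbol\theta$, we may assume $\theta_z\le0$.

Follow a shortest path from the maximizer to $z$ in steps of two hops, with possibly one hop in the last step. This gives nodes $j_0,\dots,j_\ell=z$ with $\ell\le\lceil D/4\rceil$. Let $k_s$ be the intermediate node of step $s$, or $z$ for a one-hop step. Then $j_{s-1},j_s\in\mathcal I_{k_s}$, so
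$$\theta_{j_{s-1}}\le\theta_{j_s}\frac{\mathbb E[e_{j_s}p_{k_s}]}{\mathbb E[e_{j_{s-1}}p_{k_s}]}+\frac{\omega}{(1-a)(1-b)}.$$
Iterating, and using $\theta_z\le0$ and Lemma 1,
$$\frac{\|\boldsymbol\theta\|}{2I}\le\frac{\omega}{(1-a)(1-b)}\sum_{s=0}^{\ell-1}3\rho^s\le\frac{3D\Lambda\,\omega}{(1-a)(1-b)}.\qquad∎$$

### F. Proofs of Theorems 3 and 4

We first record a drift bound in the style of [15].

**Lemma 4:** Suppose that $\|\boldsymbol Y_t-\boldsymbol Y_{t-1}\|\le B$ and, given the past, $\mathbb E[\boldsymbol Y_{t-1}^\top(\boldsymbol Y_t-\boldsymbol Y_{t-1})]\le-\delta\|\boldsymbol Y_{t-1}\|$, where $0<\delta\le B$. Then, given $\boldsymbol Y_0$,
$$\mathbb E\|\boldsymbol Y_t\|\le\big[\|\boldsymbol Y_0\|-\delta t/4\big]_++10B^2/\delta.$$

*Proof:* Let $H=B^2/\delta$, $\eta=1/(4H)$, and $N_t=(H^2+\|\boldsymbol Y_t\|^2)^{1/2}$. The increments of $N_t$ have magnitude at most $B$. By concavity of the square root, their conditional mean is at most $\delta(H/2-\|\boldsymbol Y_{t-1}\|)/N_{t-1}$. This is always at most $\delta/2$, and it is at most $-\delta/2$ when $N_{t-1}\ge3H$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\eta^2B^2=\eta\delta/4$, we get
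$$\mathbb Ee^{\eta N_t}\le(1-\eta\delta/4)\,\mathbb Ee^{\eta N_{t-1}}+\eta\delta e^{3/4}.$$
Hence $\mathbb Ee^{\eta N_t}\le e^{1/4}e^{\eta(\|\boldsymbol Y_0\|-\delta t/4)}+4e^{3/4}$. Jensen's inequality finishes the proof, since $4\ln(e^{1/4}+4e^{3/4})<10$. ∎

Both applications below have $B=O(I)$.

*Proof of Theorem 3:* The repair assignments lie in $\mathcal X$, because $\boldsymbol z_t\ge\gamma$ and elements of $\mathcal U$ have zero row sums and entries in $[-1,1]$. Let $\tau\in\{1,\dots,T\}$ be the first time with $\|\boldsymbol Y_\tau\|\ge\gamma r(T-\tau)/4$. The learning slots are $1,\dots,\tau$.

*Violation.* By minimality, $\|\boldsymbol Y_\tau\|\le\gamma r(T-\tau+1)/4+B$. After time $\tau$, Lemma 2 gives the hypothesis of Lemma 4 with $\delta=\gamma r$. Therefore $\mathbb E\|\boldsymbol Y_T\|\lesssim\Lambda/\gamma$.

The Steiner point of a nonempty compact convex set belongs to that set. For nested such sets in a ball of radius $R_0$ in $\mathbb R^d$, the Steiner points move a total distance of at most $dR_0$ [17, Theorem 2.1]. The proof there uses only support functions, so it covers sets with empty interior. Since $\boldsymbol v_t(\boldsymbol z_{t+1})\in\mathcal K$,
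$$\sum_t\operatorname{dist}(\boldsymbol k_t,\mathcal K)\le\sum_{t>\tau}\|\boldsymbol v_t(\boldsymbol z_t-\boldsymbol z_{t+1})\|\lesssim1.$$
The vector $\boldsymbol Z$ equals $\boldsymbol Y_T+\sum_t\boldsymbol k_t$ plus a multiple of $\boldsymbol 1$. The convex set $\mathcal K$ is invariant under adding such multiples. Thus
$$\mathcal V_T\le\sqrt{2I}\,\operatorname{dist}(\boldsymbol Z,T\mathcal K)\lesssim\|\boldsymbol Y_T\|+1. \tag{10}$$

*Regret.* For $G$-Lipschitz convex losses on a set of diameter $\Delta$, gradient descent with step $\Delta/(G\sqrt T)$ has regret at most $G\Delta\sqrt T$ on every prefix [16]. Here this bound is some $\Gamma\lesssim\lambda\sqrt T$.

Let $S=\sum_{t\le\tau}\operatorname{dist}(\boldsymbol v_t(\boldsymbol x_t),\mathcal K)$. The benchmark pays no penalty, and each repair slot loses at most $\sqrt{2I}$, so
$$\mathcal R_T\le\Gamma-\lambda S+\sqrt{2I}\,(T-\tau).$$
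Let $\boldsymbol M=\sum_{t\le\tau}\boldsymbol v_t(\boldsymbol X_t-\boldsymbol x_t)$. This stopped martingale has $\mathbb E\|\boldsymbol M\|\le B\sqrt T$. By the definition of $\tau$,
$$\sqrt{2I}\,(T-\tau)\le\lambda\|\boldsymbol Y_\tau\|\le\lambda(S+\|\boldsymbol M\|).$$
The terms in $S$ cancel, and $\mathbb E\,\mathcal R_T\le\Gamma+\lambda B\sqrt T\lesssim\Lambda\sqrt T/\gamma$. ∎

*Proof of Theorem 4:* Start from $\boldsymbol Y_0=\boldsymbol 0$. In slot $t$, let $\bar{\boldsymbol u}_t=\mathbb E\,\boldsymbol u(\boldsymbol Y_{t-1})$. This is a finite average over the policy's own past random choices, and it depends only on data already revealed. Sample $\boldsymbol X_t$ from
$$\boldsymbol x^\circ_t+\tfrac\gamma2\big(\boldsymbol u(\boldsymbol Y_{t-1})-\bar{\boldsymbol u}_t\big)\in\mathcal X,$$
and set $\boldsymbol Y_t=\boldsymbol Y_{t-1}+\Pi\boldsymbol v_t(\boldsymbol X_t-\boldsymbol x_t^\circ+\frac\gamma2\bar{\boldsymbol u}_t)$.

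Clearly $\mathbb E\boldsymbol X_t=\boldsymbol x^\circ_t$. The conditional mean increment of $\boldsymbol Y_t$ is $\frac\gamma2\Pi\boldsymbol v_t(\boldsymbol u(\boldsymbol Y_{t-1}))$, so Lemmas 2 and 4 give $\mathbb E\|\boldsymbol Y_t\|\lesssim\Lambda/\gamma$. Since the instance is fixed in advance,
$$\Pi\sum_{s\le t}\boldsymbol v_s(\boldsymbol X_s-\boldsymbol x^\circ_s)=\boldsymbol Y_t-\mathbb E\boldsymbol Y_t.$$
Hence $\mathbb E\,\mathcal W_t\le2\sqrt2\,\mathbb E\|\boldsymbol Y_t\|$. ∎

### G. Proof of Corollary 1

Use the energies of Theorem 2(i) with utilities $\pm\chi/2$ having independent uniform signs. Every policy has expected utility zero. The better of $\boldsymbol x^\circ$ and $\boldsymbol x^\diamond$ earns $\Omega(\sqrt T)$ in expectation, so $R=\Omega(\sqrt T)$.

Now suppose that $V\le c\sqrt{T/I}$ for a sufficiently small constant $c$. The first bound in (3) forces $V=\Omega(\Lambda/\sqrt I)$, and the second forces $R=\Omega(\Lambda\sqrt T)$. This proves the dichotomy.

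Theorem 3 attains the second pair. For the first, we use [3]. For $G$-Lipschitz convex costs and constraints with a common feasible point, on a convex set of diameter $\Delta$, its policy has regret $O(G\Delta\sqrt T)$ and summed positive violation $O(G\Delta\sqrt T\log T)$. Apply it to $-f_t$ and $\operatorname{dist}(\boldsymbol v_t(\cdot),\mathcal K)$, and sample from its output. Sampling adds $O(I\sqrt T)$ to the expected distance in (10). ∎

### H. Proof of Proposition 1

(i) Let $\boldsymbol u$ depend on the announced values. In the proof of Lemma 2, either all workloads or all rates are then deterministic. Each product of ratios telescopes to $\mathbb Ee_{j_s}/\mathbb Ee_{j_0}\le3$. Thus Lemma 2 holds with $\Lambda=1$, and the remaining proofs are unchanged.

(ii) In Lemma 2, a move between two neighbors of $k_s$ leaves its transmission energy unchanged, so the two-hop inequalities still hold. A final one-hop step gives
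$$\theta_{j_{\ell-1}}\mathbb E[e_{j_{\ell-1}}p_z]\le\theta_z\big(\mathbb E[e_zp_z]-e^x\big)+\omega\le\omega,$$
which is all that the iteration needs. The upper bounds follow as before.

For the lower bounds, start from the constructions with the reduced ranges. Add $\sqrt{e^x}\,\xi_i$ to both $e_i$ and $p_i$, using a fresh independent sign $\xi_i$ for each node and slot. Given the original parameters, the expected energy of node $i$ rises by
$$e^xx_{ii}+e^x(1-x_{ii})=e^x,$$
whatever the assignment. Since $\boldsymbol\theta$ has zero sum, the conditional mean of the new $\zeta$ is the old $\zeta$. Its mean is therefore unchanged, its variance is no smaller, and its bound has the same order. Balance in expectation is also preserved, so Lemma 3 applies as before. ∎
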